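\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}

\title{Convergence of Implicit Multiple Tensor Decomposition\\ from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit Multiple Tensor Decomposition (IMTD), recently introduced by Yang, Zheng and Bai, generates the factors of a tensor by neural networks. Their main theorem describes the limit points of a proximal alternating algorithm for IMTD without assuming the Kurdyka--\L ojasiewicz property. However, its proof goes through a Lyapunov function, a nonsmooth chain rule and a limit of subdifferential inclusions. We give a proof that needs none of these. Adding the inequalities that define the two updates yields one inequality. Evaluated at the current iterate, it gives descent, and in the limit it gives the definition of a critical point. The argument proves the whole theorem under weaker hypotheses. Finally, an example shows that the non-oscillation assertion of the theorem cannot be improved to convergence.
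\end{abstract}

\section{Introduction}
Low-rank tensor decompositions are a standard tool for recovering multi-dimensional data. The triple decomposition of Qi \textit{et al.}~\cite{Qi} applies to tensors of order three. Yang, Zheng and Bai~\cite{YZB} extended it to higher orders and generated each factor by a neural network, which led to the Implicit Multiple Tensor Decomposition (IMTD). They fit this model by a Proximal Alternating Least Squares (PALS) algorithm. Their main convergence result \cite[Theorem~4.1]{YZB} states that every limit point of PALS is critical. If the map from weights to tensors is a submersion at that point, then the corresponding tensor is critical for the unparameterized objective, and the tensor iterates do not oscillate. If the critical points are also isolated, the tensor iterates converge. No Kurdyka--\L ojasiewicz (KL) property is assumed.

The usual route to such results is that of Attouch \textit{et al.}~\cite[Proposition~3, Lemma~5 and Proposition~6]{ABRS}. One proves descent, writes an optimality condition for each block, and assembles a subgradient by the sum and product rules. One then proves convergence of the function values and invokes the closedness of the limiting subdifferential. The proof in \cite{YZB} is of this type, and adds a Lyapunov function and a chain rule through the network. That chain rule needs further justification, since the activation is only Lipschitz and the regularizer is only lower semicontinuous.

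Another route is to take the limit in the subproblem itself. Razaviyayn \textit{et al.}~\cite[Theorems~1 and~2]{RHL} do this for continuous surrogate functions, with uniqueness and regularity assumptions in the cyclic block case. Pauwels~\cite[Lemma~3 and Theorem~4]{Pau} does it for the proximal gradient method with a lower semicontinuous regularizer and a Lipschitz gradient, and obtains Fr\'echet stationarity; see \cite{KY} for locally Lipschitz gradients. These results do not cover PALS, whose regularizers may be discontinuous and whose proximal term controls the output of the network but not its weights.

We follow the second route and treat both updates at once. The sum of their defining inequalities is the inequality of a single proximal step, up to a mixed difference of the fidelity term. This difference is zero at the current iterate and negligible to first order at a limit point. The proof therefore computes no subgradient and takes no derivative at any iterate.

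This paper contributes the following.
\begin{itemize}
\item We derive all assertions of \cite[Theorem~4.1]{YZB} from one inequality, \eqref{key}. We use no Lyapunov function, no subdifferential calculus, no closedness theorem, and no proof that the objective values converge to the value at the limit point.
\item The same argument needs fewer hypotheses. The fidelity term need only be differentiable, and the submersion and isolation conditions are needed at one limit point only.
\item We show by an example that the isolation condition cannot be removed.
\end{itemize}
Several ingredients are borrowed. The limit passage by lower semicontinuity is as in \cite{Pau}. That a differentiable coupling turns blockwise stationarity into joint stationarity is classical \cite[Lemma~3.1]{Tseng}. Openness of a parameterization is used to transfer optimality in \cite{NR,LKB}. The argument on sequences with vanishing steps goes back to Ostrowski~\cite{Ost}; see also \cite{MS}.

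Section~\ref{pre} fixes the notation, and Section~\ref{imtd} records two properties of the IMTD map. Section~\ref{conv} contains the theorem and its proof. The example is in Section~\ref{ex}, and Section~\ref{end} concludes.

\section{Preliminary}\label{pre}
Calligraphic letters denote tensors or pairs of tensors, and bold letters denote vectors and matrices. All spaces are finite-dimensional. We write $\|\cdot\|$ for the Frobenius norm, so that $\|(\A,\E)\|^2=\|\A\|^2+\|\E\|^2$. A limit point of a sequence is the limit of a subsequence. LSC stands for lower semicontinuous.

\begin{defn}\label{crit}\textbf{(Critical point)}
A point $\bar{\mathbf x}$ is critical for a function $f$ with values in $\R\cup\{+\infty\}$ if $f(\bar{\mathbf x})$ is finite and
\[
f(\mathbf x)\ge f(\bar{\mathbf x})-o(\|\mathbf x-\bar{\mathbf x}\|)\qquad\text{as }\mathbf x\to\bar{\mathbf x}.
\]
\end{defn}

This says that $0$ is a Fr\'echet subgradient of $f$ at $\bar{\mathbf x}$. The subdifferential is not specified in \cite{YZB}, but nothing is lost by our choice. A point critical in our sense is critical for the limiting subdifferential, both jointly and in each block. Hence our conclusions imply their limiting versions, and the limiting version of the isolation hypothesis implies ours.

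\section{The IMTD map}\label{imtd}
We first recall the decomposition and then prove the two facts about it that we need.

\begin{defn}\textbf{(IMTD \cite{YZB})}
Fix positive integers $r_1,\dots,r_N$ and a Lipschitz function $\sigma:\R\to\R$, applied entrywise. For $n=1,\dots,N$ and $x\in\R$, let $\A_{\Theta_n}(x)$ be the vector
\[
\mathbf H^{(n)}_d\,\sigma\big(\mathbf H^{(n)}_{d-1}\cdots\sigma(\mathbf H^{(n)}_1x)\big),
\qquad \Theta_n=(\mathbf H^{(n)}_1,\dots,\mathbf H^{(n)}_d),
\]
reshaped into an array with indices $p_m\in\{1,\dots,r_m\}$, $m\neq n$. Put $\Theta=(\Theta_1,\dots,\Theta_N)$. The tensor $\A_\Theta$ consists of the values
\[
\sum_{p_1=1}^{r_1}\cdots\sum_{p_N=1}^{r_N}\ \prod_{n=1}^N\big(\A_{\Theta_n}(x_n)\big)_{p_1\dots p_{n-1}p_{n+1}\dots p_N}
\]
at a fixed finite set of coordinates $(x_1,\dots,x_N)$. We denote by $\mathbb S$ the set of all tensors $\A_\Theta$.
\end{defn}

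As in \cite{YZB}, the map $\Theta\mapsto\A_\Theta$ is called a submersion at $\Theta^*$ if it is differentiable there and its Jacobian has full row rank.

\begin{theorem}\label{map}
The map $\Theta\mapsto\A_\Theta$ is locally Lipschitz. If it is a submersion at $\Theta^*$, then $\A_{\Theta^*}$ is an interior point of $\mathbb S$.
\end{theorem}
\begin{proof}
The map is a composition of polynomial maps and applications of $\sigma$, so it is locally Lipschitz.

For a $C^1$ map, the second assertion is the usual consequence of the inverse function theorem. The following standard argument (cf.~\cite{Hal}) needs differentiability at $\Theta^*$ only. Let $\mathbf R$ be a right inverse of the Jacobian. Then $\A_{\Theta^*+\mathbf R\V}=\A_{\Theta^*}+\V+g(\V)$, where $g$ is continuous and $g(\V)=o(\|\V\|)$. Choose $\rho>0$ such that $\|g\|\le\rho/2$ on the ball $\|\V\|\le\rho$. If $\|\Y\|\le\rho/2$, then $\V\mapsto\Y-g(\V)$ is a continuous map of this closed ball into itself. By Brouwer's theorem it has a fixed point $\V$, and so $\A_{\Theta^*}+\Y=\A_{\Theta^*+\mathbf R\V}\in\mathbb S$.
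\end{proof}

\section{Model, algorithm and convergence proof}\label{conv}
In this section we state the reconstruction model and the algorithm of \cite{YZB}, and then prove the convergence theorem.

\subsection{The reconstruction model}
For $\lambda,\gamma>0$, the model minimizes $G$, where
\[
G(\Theta,\E):=\Gh(\A_\Theta,\E),\qquad \Gh(\A,\E):=F(\A,\E)+\lambda\phi(\A)+\gamma\psi(\E).
\]
Here $\E$ is a perturbation, and the observed data are absorbed into the fidelity term $F$. We assume that $F$ is real-valued and differentiable, that $\phi$ and $\psi$ are LSC with values in $\R\cup\{+\infty\}$, and that $G\not\equiv+\infty$. In particular, $\Gh$ is LSC. It is further assumed in \cite{YZB} that $F$ is $C^1$, that $\psi$ is coercive and that the weights are bounded. We do not use these three assumptions.

\subsection{Algorithm and convergence}
For $\eta>0$, a PALS sequence is any sequence satisfying
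\begin{align}
\Theta^{k+1}&\in\operatorname*{argmin}_{\Theta}\ F(\A_\Theta,\E^k)+\lambda\phi(\A_\Theta)+\tfrac\eta2\|\A_\Theta-\A_{\Theta^k}\|^2,\label{up1}\\
\E^{k+1}&\in\operatorname*{argmin}_{\E}\ F(\A_{\Theta^{k+1}},\E)+\gamma\psi(\E)+\tfrac\eta2\|\E-\E^k\|^2.\label{up2}
\end{align}
Write $\A^k:=\A_{\Theta^k}$ and $\Z^k:=(\A^k,\E^k)$. Neither objective above is identically $+\infty$, so $\Gh(\Z^k)$ is finite for $k\ge1$. The next theorem contains \cite[Theorem~4.1]{YZB}.

\begin{theorem}\label{main}
Let $(\Theta^*,\E^*)$ be a limit point of a PALS sequence, and put $\Z^*:=(\A_{\Theta^*},\E^*)$.
\begin{enumerate}
\item The point $(\Theta^*,\E^*)$ is critical for $G$.
\item If $\Theta\mapsto\A_\Theta$ is a submersion at $\Theta^*$, then $\Z^*$ is critical for $\Gh$, and so is every limit point of $\{\Z^k\}$ sufficiently close to $\Z^*$.
\item The sequence $\{\Z^k\}$ does not oscillate: $\|\Z^{k+1}-\Z^k\|\to0$, and it has a limit point at distance $\rho$ from $\Z^*$ whenever $0<\rho<\limsup_k\|\Z^k-\Z^*\|$.
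\item If $\Theta\mapsto\A_\Theta$ is a submersion at $\Theta^*$ and $\Z^*$ is isolated among the critical points of $\Gh$, then $\Z^k\to\Z^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Z=(\A,\E)$ with $\A\in\mathbb S$. By \eqref{up1} and \eqref{up2},
\begin{align*}
F(\A^{k+1},\E^k)+\lambda\phi(\A^{k+1})+\tfrac\eta2\|\A^{k+1}-\A^k\|^2&\le F(\A,\E^k)+\lambda\phi(\A)+\tfrac\eta2\|\A-\A^k\|^2,\\
F(\A^{k+1},\E^{k+1})+\gamma\psi(\E^{k+1})+\tfrac\eta2\|\E^{k+1}-\E^k\|^2&\le F(\A^{k+1},\E)+\gamma\psi(\E)+\tfrac\eta2\|\E-\E^k\|^2.
\end{align*}
Their sum is
\begin{equation}\label{key}
\boxed{\ \Gh(\Z^{k+1})+\tfrac\eta2\|\Z^{k+1}-\Z^k\|^2\le\Gh(\Z)+\tfrac\eta2\|\Z-\Z^k\|^2+\Delta(\Z;\A^{k+1},\E^k),\ }
\end{equation}
where
\[
\Delta(\Z;\A',\E'):=F(\A,\E')+F(\A',\E)-F(\A,\E)-F(\A',\E').
\]

First take $\Z=\Z^k$ in \eqref{key}. Then $\Delta=0$, so $\Gh(\Z^k)$ drops by at least $\frac\eta2\|\Z^{k+1}-\Z^k\|^2$ at each step. Since $\Z^*$ is a limit point of $\{\Z^k\}$ and $\Gh$ is LSC, these decreasing values are bounded below by $\Gh(\Z^*)$. Hence $\|\Z^{k+1}-\Z^k\|\to0$.

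Next let $\bar\Z=(\bar\A,\bar\E)$ be any limit point of $\{\Z^k\}$. Along a subsequence, both $\Z^k$ and $\Z^{k+1}$ tend to $\bar\Z$. Lower semicontinuity gives $\Gh(\bar\Z)\le\Gh(\Z^1)<\infty$ and, for fixed $\Z$, turns \eqref{key} into
\[
\Gh(\bar\Z)\le\Gh(\Z)+\tfrac\eta2\|\Z-\bar\Z\|^2+\Delta(\Z;\bar\A,\bar\E).
\]
The last term evaluates $F$ at four points within distance $\|\Z-\bar\Z\|$ of $\bar\Z$. When $F$ is expanded to first order at $\bar\Z$, the constant and linear parts cancel, so this term is $o(\|\Z-\bar\Z\|)$. Thus
\begin{equation}\label{lim}
\Gh(\Z)\ge\Gh(\bar\Z)-o(\|\Z-\bar\Z\|)\qquad\text{as }\Z=(\A,\E)\to\bar\Z\text{ with }\A\in\mathbb S.
\end{equation}
The four assertions now follow.

1. In \eqref{lim} take $\bar\Z=\Z^*$ and $\Z=(\A_\Theta,\E)$. By Theorem~\ref{map}, $\|\Z-\Z^*\|=O(\|(\Theta,\E)-(\Theta^*,\E^*)\|)$, so we obtain Definition~\ref{crit} for $G$.

2. By Theorem~\ref{map}, $\bar\A$ is interior to $\mathbb S$ whenever $\bar\Z$ is close enough to $\Z^*$. The restriction $\A\in\mathbb S$ is then void, and \eqref{lim} is Definition~\ref{crit} for $\Gh$.

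3. The distances $d_k:=\|\Z^k-\Z^*\|$ satisfy $\liminf d_k=0<\rho<\limsup d_k$. Hence $d_k\le\rho<d_{k+1}$ for infinitely many $k$. Along these indices $\Z^k$ is bounded, and $d_k\to\rho$ because the steps tend to zero. A convergent subsequence gives the required limit point.

4. If $\limsup d_k>0$, assertions 2 and 3 give a critical point of $\Gh$ at every small distance $\rho>0$ from $\Z^*$. This contradicts isolation.
\end{proof}

\begin{remark}\label{osc}
In the proof in \cite{YZB}, oscillation means that the steps stay bounded away from zero. Assertion~3 excludes this. It also shows that $\{\Z^k\}$ has either one limit point or uncountably many, so the sequence cannot alternate among finitely or countably many distinct critical points. Section~\ref{ex} shows that non-oscillation cannot be understood as uniqueness of the limit point.
\end{remark}

\begin{remark}
Bounded weights and coercivity are used in \cite{YZB} to produce a limit point. They do so whenever $F$ is bounded below, as it is for least squares. Indeed, $\{\A^k\}$ then lies in a compact set, on which $\phi$ is bounded below. Descent bounds $\psi(\E^k)$ from above, and coercivity bounds $\{\E^k\}$.
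\end{remark}

\begin{remark}
The submersion hypothesis must remain in force in assertion~4. Take $F=\|\A-\mathcal T\|^2$, $\phi=0$ and $\psi=\|\E\|^2$, with $\mathcal T$ outside the closure of $\mathbb S$. The only critical point of $\Gh$ is $(\mathcal T,0)$, and $\{\Z^k\}$ cannot approach it.
\end{remark}

\section{An example}\label{ex}
This section is not needed for Theorem~\ref{main}. We construct a PALS sequence that satisfies the standing hypotheses of \cite{YZB} and the submersion condition, and whose limit points form a circle. The construction is in the spirit of the example of Bauschke and Noll~\cite{BN} for alternating projections.

\subsection{Parameter settings}
Take $N=3$, $r_1=r_2=r_3=1$, $d=2$, $\sigma=\sin$ and the coordinates $\{1,2,3\}\times\{1\}\times\{1\}$, so that tensors are vectors in $\R^3$. Give the first network the weights $\mathbf H_1=\frac\pi4(1,2,3)^\top$ and $\mathbf H_2=\mathbf u^\top$. Give the other two the weights $\mathbf H_1=\frac\pi2$ and $\mathbf H_2=1$. Then $\A_\Theta=\mathbf B\mathbf u$, where $\mathbf B_{ij}=\sin(ij\pi/4)$ and $\mathbf B^2=2\mathbf I$. The map is a submersion at all such weights, and every bounded sequence in $\R^3$ is realized by bounded weights of this form.

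Let $F=0$, $\psi=\|\cdot\|^2$, $\lambda=\gamma=1$ and $\eta=2$. Then $\E^k=0$ satisfies \eqref{up2}. For real $t\ge4$ and integers $k\ge4$, put
\[
\ba(t)=\big(\cos\log t,\ \sin\log t,\ 4/\sqrt t\,\big),\qquad \bs_k=\ba(k+1)-\ba(k),\qquad c_k=\sum_{i\ge k}\|\bs_i\|^2.
\]
We have
\begin{equation}\label{vel}
\langle\ba'(t),\ba'(v)\rangle=\frac{\cos\log(t/v)}{tv}+\frac4{(tv)^{3/2}}.
\end{equation}
In particular $\|\ba'(t)\|^2\le2/t^2$, so $c_k\le\int_k^\infty 2t^{-2}\,dt=2/k$. Define $\phi(\ba(k))=c_k$, $\phi=0$ on the unit circle $\mathbb T$ of the plane $x_3=0$, and $\phi=1$ elsewhere. On the compact set $\mathbb T\cup\{\ba(k):k\ge4\}$ the function $\phi$ is continuous and less than $1$. Hence $\phi$ is LSC.

\subsection{The iterates}
We claim that $\ba(k+1)$ minimizes $\phi(\mathbf x)+\|\mathbf x-\ba(k)\|^2$ over $\R^3$. The value there is $c_{k+1}+\|\bs_k\|^2=c_k$, so only points with $\phi(\mathbf x)<c_k$ need checking. These are of two kinds.
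\begin{itemize}
\item Suppose $\mathbf x=\ba(j)$ with $k<j\le4k$. Since $\log4<\pi/2$, \eqref{vel} shows that $\bs_k,\dots,\bs_{j-1}$ have nonnegative inner products. Hence $\|\mathbf x-\ba(k)\|^2\ge\sum_{i=k}^{j-1}\|\bs_i\|^2=c_k-c_j$.
\item Suppose $\mathbf x=\ba(j)$ with $j>4k$, or $\mathbf x\in\mathbb T$. The third coordinate alone gives $\|\mathbf x-\ba(k)\|^2\ge4/k>c_k$.
\end{itemize}
This proves the claim. Since \eqref{up1} allows any minimizer, $\Z^k=(\ba(k+4),0)$ comes from a PALS sequence with bounded weights. Its limit points form the circle $\mathbb T\times\{0\}$, and each of them is a global minimizer of $\Gh$.

\section{Conclusion}\label{end}
The KL-free convergence theorem for IMTD follows from inequality \eqref{key}, used once at the current iterate and once in the limit. The network enters only through Theorem~\ref{map}. The same proof therefore applies to any locally Lipschitz parameterization of the reconstructed tensor.

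\begin{thebibliography}{99}
\bibitem{ABRS} H.~Attouch, J.~Bolte, P.~Redont, and A.~Soubeyran, \emph{Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka--\L ojasiewicz inequality}, Math. Oper. Res., 35 (2010), pp.~438--457. Numbering as in arXiv:0801.1780.

\bibitem{BN} H.~H. Bauschke and D.~Noll, \emph{On cluster points of alternating projections}, arXiv:1307.2712, 2013.

\bibitem{Hal} H.~Halkin, \emph{Implicit functions and optimization problems without continuous differentiability of the data}, SIAM J. Control, 12 (1974), pp.~229--236.

\bibitem{KY} K.~Kume and I.~Yamada, \emph{Asymptotic analysis of gradient mapping-type stationarity measure for the sum of nonconvex nonsmooth functions and applications to proximal gradient-type algorithms}, arXiv:2609.03950, 2026.

\bibitem{LKB} E.~Levin, J.~Kileel, and N.~Boumal, \emph{The effect of smooth parametrizations on nonconvex optimization landscapes}, arXiv:2207.03512, 2022.

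\bibitem{MS} J.~J. Mor\'e and D.~C. Sorensen, \emph{Computing a trust region step}, SIAM J. Sci. Statist. Comput., 4 (1983), pp.~553--572.

\bibitem{NR} M.~Nouiehed and M.~Razaviyayn, \emph{Learning deep models: Critical points and local openness}, arXiv:1803.02968, 2018.

\bibitem{Ost} A.~M. Ostrowski, \emph{Solution of Equations and Systems of Equations}, 2nd ed., Academic Press, 1966.

\bibitem{Pau} E.~Pauwels, \emph{A note on stationarity in constrained optimization}, arXiv:2402.09831, 2024.

\bibitem{Qi} L.~Qi, Y.~Chen, M.~Bakshi, and X.~Zhang, \emph{Triple decomposition and tensor recovery of third order tensors}, SIAM J. Matrix Anal. Appl., 42 (2021), pp.~299--329.

\bibitem{RHL} M.~Razaviyayn, M.~Hong, and Z.-Q. Luo, \emph{A unified convergence analysis of block successive minimization methods for nonsmooth optimization}, SIAM J. Optim., 23 (2013), pp.~1126--1153. Numbering as in arXiv:1209.2385.

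\bibitem{Tseng} P.~Tseng, \emph{Convergence of a block coordinate descent method for nondifferentiable minimization}, J. Optim. Theory Appl., 109 (2001), pp.~475--494.

\bibitem{YZB} K.~Yang, L.~Zheng, and M.~Bai, \emph{Implicit Multiple Tensor Decomposition}, arXiv:2511.09916, 2025.
\end{thebibliography}

\end{document}
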